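# The Sample Complexity of Topology Inference, With and Without Independent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Möbius Inference Algorithm recovers an arbitrary routing topology from the joint delay distribution of $n$ monitor paths. It needs cumulants of order $n$ and independent link delays, and it has no finite-sample guarantee. We give nearly matching bounds on the number of samples that the problem requires. Let each path have at most $h$ links, and let $k-1$ bound the VC dimension of the routing matrix. For independent delays with controlled moments and $k$th cumulants bounded below by a positive constant, $h^{k+O(\log k)}\log n$ samples suffice, and $h^{k-O(1)}\log n$ are necessary when $n\ge h^4$. The cost is therefore polynomial in $h$ for unique shortest-path routing, and it is $h^{(1+o(1))\log_2h}\log n$ for unrestricted routing. We then show that independence is not needed. The topology remains identifiable if each link delay, conditional on all the others, has a power-law lower tail. When these tails are linear, as for exponential delays with arbitrarily correlated bounded rates, the worst-case cost is $\exp(h^{2+o(1)})\log n$.

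## I. Introduction

An operator whose routers do not answer traceroutes can still measure end-to-end delays. Paths that share a link share its fluctuations, so these measurements carry information about the routing topology. Smith, Jafarpour, Swami, and Bullo [1] showed that, for independent links with nonvanishing cumulants, this information determines the routing matrix under any routing behavior.

Their theorem raises two questions. How many measurements does it cost to assume nothing about routing? And does inference remain possible when cross traffic makes the link delays dependent? This paper answers both.

*Literature Review:* Most tomographic methods use statistics of pairs of paths. For multicast trees, these statistics recover the topology from polylogarithmically many samples [2]. With exact data from all pairs of monitors, they also determine a minimal graph, provided that any two routes have a connected intersection [3].

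Unrestricted routing requires statistics of larger path sets. Lin *et al.* [4] infer the total weight of the links used by each subset of paths from multicast measurements. The Möbius Inference Algorithm (MIA) of [1] does so from $2^n-1$ delay cumulants of order $n$. Huang and He [5] avoid enumerating subsets by introducing the paths one at a time, a device also used in population recovery [6], and we adopt it here. Ghita *et al.* [7] treat correlated links on a known topology. To our knowledge, neither matching sample bounds for general routing nor identifiability of an unknown routing matrix under general dependence has been established.

Our upper bound rests on the stability of inclusion–exclusion. On a set of $M$ binary vectors, polynomials of degree at most the VC dimension interpolate every function. This fact is due to Frankl and Pach, Gurvits, and Smolensky; see [8]. Noisy data also require small coefficients. Wigderson and Yehudayoff [9] obtain coefficient sum $M^{O(\log M)}$ at degree $\log_2M$, and Goaoc *et al.* [10] give quasi-polynomial inclusion–exclusion formulas. Lovett and Zhang [11] and De *et al.* [12] improve the bounds for bit-flip noise by treating near and far points separately. We use such a separation repeatedly, together with the halving argument of [9], [11].

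*Contributions:* The table summarizes our sample bounds, omitting a common factor of $\log n$. The routing order is one more than the VC dimension of the routing matrix. Consistent routing includes unique shortest paths in an undirected graph. "Independent" means Assumption 1 below. "Dependent" means Assumption 2 with linear tails and a fixed, sufficiently large constant $K$. The lower bounds take $h\ge8$ and $n\ge h^4$.

| Link delays | Routing | Necessary | Sufficient |
|---|---|---|---|
| Independent | consistent | $\Omega(h^3)$ | $O(h^5)$ |
| Independent | order at most $k$, with $3\le k\le\log_2h+2$ | $h^{k-O(1)}$ | $h^{k+O(\log k)}$ |
| Independent | unrestricted | $h^{\log_2h-O(1)}$ | $h^{\log_2h+O(\log\log h)}$ |
| Dependent | consistent | $e^{\Omega(h^2)}$ | $e^{O(h^2)}$ |
| Dependent | unrestricted | $e^{\Omega(h^2)}$ | $e^{h^{2+o(1)}}$ |

The lower bounds apply to every inference procedure. One algorithm attains all the upper bounds, in time polynomial in $n$ and the sample size.

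Three ingredients produce these results. First, we prove that interpolation at VC dimension $k-1$ needs coefficient sum only $M^{O(\log k)}$. Second, we show that the joint lower tail of the path delays counts links, even under dependence. Such counts are the starting point of the derivation in [1], where they are set aside as typically unavailable. Third, we construct different topologies whose delay distributions are nearly identical.

*Organization:* Section II gives the model. Section III presents the algorithm and its noise tolerance. Sections IV and V treat independent and dependent links. The lemmas are proved in the appendices.

## II. Modeling and Preliminaries

### A. Model

The monitor paths are indexed by $[n]=\{1,\dots,n\}$. Path delays and link delays are related by
$$\mathbf V=\mathbf R\mathbf U,$$
where the routing matrix $\mathbf R\in\{0,1\}^{n\times m}$ has no zero column. The experimenter sees $N$ independent samples of $\mathbf V$. The matrix $\mathbf R$, the number $m$, and the law of $\mathbf U$ are unknown.

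The *signature* of a link $\ell$ is the set $r_\ell\subseteq[n]$ of paths that use it. To *recover the topology* is to output
$$\mathcal S=\{r_1,\dots,r_m\}\cup\{\emptyset\}.$$
When the columns are distinct, as assumed in [1], this gives $\mathbf R$ up to a permutation of columns. The *hop count* is the largest number of links on a path.

### B. Preliminaries and Notation

We write $\log$ for $\log_2$. Given positive link weights $w_\ell$, the *common weight* and *exact weight* of a nonempty path set $P$ are
$$f(P)=\sum_{\ell:\,r_\ell\supseteq P}w_\ell,\qquad g(P)=\sum_{\ell:\,r_\ell=P}w_\ell .$$
By Möbius inversion, $f$ determines $g$ and hence $\mathcal S$.

We identify sets with their characteristic vectors and write $z^T=\prod_{i\in T}z_i$. For a multilinear polynomial $q=\sum_Tc_Tz^T$ and $\lambda\ge1$, put
$$\|q\|_\lambda=\sum_T|c_T|\lambda^{|T|}.$$
This norm is submultiplicative when products are reduced by $z_i^2=z_i$.

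A family $\mathcal A$ *shatters* $P$ if every subset of $P$ equals $y\cap P$ for some $y\in\mathcal A$. The *routing order* is the least $k$ such that $\mathcal S$ shatters no set of size $k$.

A routing is *consistent* if its paths are simple paths in a graph and the common links of any two form a single, possibly empty, subpath of both. Deleting paths preserves consistency and does not increase the order or the hop count.

**Lemma 1 (Bounds on the Routing Order).** *A routing of order $k$ and hop count $h$ satisfies the following:*

1. *$k\le\log h+2$.*
2. *If it is consistent, then $k\le3$.*
3. *If it consists of unique shortest paths in a directed graph, then $k\le9$.*

### C. Assumptions

We use one assumption in Section IV and the other in Section V. The constants $\theta\ge2$ and $K\ge1$ are fixed, and implied constants may depend on them.

**Assumption 1 (Independent Links, Order $k$).** The link delays are independent, and for every $\ell$,
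$$\kappa_k(U_\ell)\ge1,\qquad \|U_\ell-\mathrm EU_\ell\|_{L^{2k}}\le\theta k .$$

Here $\kappa_k$ is the $k$th cumulant, and the constant $1$ fixes the unit of time. Gamma delays with shapes and scales in a fixed compact subset of $(0,\infty)$ satisfy the assumption at every order, for a suitable unit and $\theta$. Unlike the assumptions of [1], it involves only one cumulant order, but it requires a common sign.

**Assumption 2 (Conditional Lower Tails).** The link delays are nonnegative. Each link has an exponent $\alpha_\ell>0$ such that, almost surely, for all $u\in(0,1]$,
$$K^{-1}u^{\alpha_\ell}\le\Pr\big(U_\ell\le u\mid (U_{\ell'})_{\ell'\ne\ell}\big)\le Ku^{\alpha_\ell}.$$
The tails are *linear* if every $\alpha_\ell$ equals $1$.

Delays here are measured above the fixed propagation delay. No decay of correlations is required. For example, let a hidden traffic state with any distribution assign each link a rate in a fixed compact subset of $(0,\infty)$. If the delays are independent exponentials given that state, then the assumption holds with linear tails. Some restriction on dependence is unavoidable, since $\mathbf R=\mathbf I$ and $\mathbf U=\mathbf V$ would otherwise explain any data.

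## III. Theoretical Foundations

This section assumes access to estimates $\hat f(P)$ for $1\le|P|\le k$. For a polynomial $q=\sum_Tc_Tz^T$ of degree at most $k$ with no constant term, write $\hat f[q]=\sum_Tc_T\hat f(T)$. With exact values,
$$f[q]=\sum_\ell w_\ell\,q(r_\ell).\tag{1}$$
Thus the indicator polynomial of a signature extracts its exact weight. MIA uses indicators that are valid on the whole cube. We use indicators that are valid only on the signatures found so far.

The subroutine $\texttt{Interpolate}(\mathcal T,x)$ takes a family $\mathcal T$ containing $\emptyset$ and a nonempty member $x$. It picks $p\in x$ and forms a set $J$ consisting of $p$ and, for each other member of $\mathcal T$ containing $p$, one path on which that member differs from $x$. By linear programming, it minimizes $\|q\|_1$ over polynomials of degree less than $k$, in the variables indexed by $J$, that equal $1$ at $x$ and $0$ on the rest of $\mathcal T$. If there is no such polynomial, it reports $\|q\|_1=\infty$.

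**Algorithm 1: Incremental Möbius Inference**

*Input:* estimates $\hat f$, an order $k$, and a norm bound $W$.

1. Set $\mathcal T\leftarrow\{\emptyset\}$.
2. For $j=1,\dots,n$:
   - Set $\mathcal T'\leftarrow\{\emptyset\}$.
   - For each nonempty $x\in\mathcal T$, compute $q\leftarrow\texttt{Interpolate}(\mathcal T,x)$. Add $x\cup\{j\}$ to $\mathcal T'$ if $\hat f[z_jq]>1/2$. Add $x$ to $\mathcal T'$ if $\hat f[(1-z_j)q]>1/2$.
   - Compute $q\leftarrow\texttt{Interpolate}(\mathcal T'\cup\{\{j\}\},\{j\})$. Add $\{j\}$ to $\mathcal T'$ if $\|q\|_1\le W$ and $\hat f[q]>1/2$.
   - Set $\mathcal T\leftarrow\mathcal T'$.
3. Return $\mathcal T$.

**Theorem 2 (Analysis of Algorithm 1).** *Let $h\ge2$ and $k\ge3$. Suppose that the hop count is at most $h$, the order is at most $k$, and every $w_\ell\ge1$. Set $W=h^{91\log(2k)}$; for consistent routing, one may instead take $k=3$ and $W=2\cdot6^5h$. If*
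$$|\hat f(P)-f(P)|\le\frac1{5W}\qquad\text{whenever }1\le|P|\le k,$$
*then Algorithm 1 returns $\mathcal S$ in time polynomial in $n$ and $h^k$. If $\hat f=f$, its last iteration also computes $g$ exactly.*

### A. Inversion Stage

The main task is to show that the interpolating polynomials have small norm.

**Lemma 3 (Stable Inclusion–Exclusion).** *Let $k,M\ge2$, and let $\mathcal A$ be a family of at most $M$ sets that shatters no $k$-set.*

1. *The indicator of any member of $\mathcal A$ agrees on $\mathcal A$ with a polynomial $q$ satisfying $\|q\|_{2k}\le M^{90\log(2k)}$.*
2. *Every polynomial $q$ agrees on $\mathcal A$ with a polynomial $q'$ of degree less than $k$ satisfying $\|q'\|_1\le\|q\|_{2k}$.*

We apply the first statement only to the links of one path. This makes the bound independent of the size of the network.

**Lemma 4 (Properties of the Inversion Stage).** *For a routing and a value of $W$ as in Theorem 2, the indicator of every nonempty $x\in\mathcal S$ agrees on $\mathcal S$ with a polynomial $q$ of degree less than $k$ and with $\|q\|_1\le W$.*

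### B. Reconstruction Stage

*Proof of Theorem 2.* Let $\mathcal S_j=\{y\cap[j]:y\in\mathcal S\}$, and let $g_j$ be the exact weight for the first $j$ paths. Suppose that $\mathcal T=\mathcal S_{j-1}$ when iteration $j$ begins.

Fix a nonempty $x\in\mathcal T$. The set $J$ distinguishes $x$ from every other member of $\mathcal T$. Lemma 4, applied to the paths in $J$, therefore gives $\|q\|_1\le W$. Also $q(\emptyset)=0$, so $q$ has no constant term. By (1),
$$f[z_jq]=g_j(x\cup\{j\}),\qquad f[(1-z_j)q]=g_j(x).$$
Each value is either $0$ or at least $1$, and each is estimated within $2/5$. Both decisions are thus correct, and after this loop $\mathcal T'=\mathcal S_j\setminus\{\{j\}\}$.

If $\{j\}\in\mathcal S_j$, Lemma 4 shows that the final call returns $\|q\|_1\le W$. Whenever it does, $f[q]=g_j(\{j\})$, and the estimate is within $1/5$. Hence the last decision is also correct, and $\mathcal T'=\mathcal S_j$.

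Each iteration solves at most $nh+1$ linear programs, each with at most $(h+2)^{k-1}$ unknown coefficients and $nh+2$ interpolation constraints. ∎

### C. Detailed Example

Take three paths and unit weights. The *triangle* has signatures $\{1,2\},\{1,3\},\{2,3\}$. The *star* has signatures $\{1,2,3\},\{1\},\{2\},\{3\}$. Both routings are consistent. In both, $f=2$ on single paths and $f=1$ on pairs, so pairwise weights cannot separate them.

After two iterations, both give $\mathcal T=\{\emptyset,\{1\},\{2\},\{1,2\}\}$. The indicator of $\{1,2\}$ is $z_1z_2$, so the third iteration tests $f(\{1,2,3\})$. This is $0$ for the triangle and $1$ for the star.

By Lemma 1 and Theorem 2, no consistent routing needs sets of more than three paths. This agrees with the shortest-path experiments in [1], where exact third-order cumulants were enough.

## IV. From Distributions to Data

We now take $w_\ell=\kappa_k(U_\ell)$.

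**Theorem 5 (Sample Complexity with Independent Links).** *Let $h\ge8$, $3\le k\le\log h+2$, and $0<\delta\le1/2$. Consider networks with $n$ paths, hop count at most $h$, and order at most $k$ that satisfy Assumption 1 at order $k$.*

1. *The topology can be recovered with probability $1-\delta$ from*
$$N=h^{k+O(\log k)}\log(n/\delta)$$
*samples, in time polynomial in $n$ and $N$. For consistent routing and $k=3$, $O(h^5\log(n/\delta))$ samples suffice.*
2. *If $k\le\log h$ and $n\ge h^4$, every procedure that succeeds with probability at least $1/2$ on all these networks needs*
$$N\ge\tfrac12(h/6)^k\ln n.$$
*This holds even if all signatures are distinct and all delays are Poisson with mean $1$ or $2$. For $k=3$, it holds for consistent routing.*
3. *For $k=\lfloor\log h\rfloor+2$, the routing is unrestricted. If $n\ge h^4$, the number of samples needed for success probability $1/2$ is then*
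$$h^{\log h+O(\log\log h)}\log n.$$

### A. Estimation Stage

**Lemma 6 (Properties of the Estimation Stage).** *Under Assumption 1, for $0<\eta\le1$, there are estimates that are simultaneously within $\eta$ of $f(P)$ for all $1\le|P|\le k$, with probability $1-\delta$, from*
$$O\big(k^2(9\theta^2k^5h)^k\,\eta^{-2}\log(n/\delta)\big)$$
*samples. Each estimate is computable in polynomial time.*

Statement 1 of Theorem 5 follows from Theorem 2 with $\eta=1/(5W)$. Indeed, $k\le\log h+2$ gives $k^2(9\theta^2k^5)^k=h^{O(\log k)}$. For consistent routing, the bound is $O(h^3W^2\log(n/\delta))$ with $W=O(h)$. Only the estimates that the algorithm requests need to be computed.

### B. Hypothesis Tests

Both of our lower bounds reduce to testing between two small networks. The *affinity* of two laws is $\int\sqrt{d\mathsf P\,d\mathsf Q}$.

**Lemma 7 (From Two Networks to Many).** *Let $h\ge8$, $n\ge h^4$, and $0<\varepsilon\le1/2$. Suppose that two networks on the same set of at most $h^2$ paths have different topologies, and that their path delay laws have affinity at least $1-\varepsilon$. Consider disjoint unions of independent copies of these networks, padded to $n$ paths by paths with one private link. Recovering every such union with probability at least $1/2$ requires $N\ge(\ln n)/(16\varepsilon)$.*

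These unions preserve our bounds on the hop count and order, as well as consistency. With Poisson or exponential padding links, respectively, they also preserve Assumptions 1 and 2.

The two networks generalize the triangle and the star. Put $d=\lceil h/2\rceil$. There are $k$ *core* paths $p_i$ and $kd$ *helper* paths $p_{ij}$, where $i\le k$ and $j\le d$. The *base links* have signatures
$$\{p_i\},\qquad\{p_{ij}\},\qquad\{p_i,p_{ij}\},$$
and independent Poisson delays of mean $1$.

For $s\in[0,1]$ and each nonempty set $T$ of core paths, add an independent Poisson delay with signature $T$. Its mean is $s$ if $|T|$ is even and $1-s$ if $|T|$ is odd. Discard delays of mean zero, and merge delays with equal signatures into one link. Let $\mathsf P_s$ be the resulting law of $\mathbf V$.

**Lemma 8 (Even and Odd Networks).** *Let $3\le k\le\log h$. The networks at $s=0$ and $s=1$ have different topologies, hop count at most $h$, and order at most $k$. They satisfy Assumption 1 at every order at least $3$, and they are consistent when $k=3$. The affinity of $\mathsf P_0$ and $\mathsf P_1$ is at least $1-\frac18(6/h)^k$.*

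Since $k(d+1)\le h^2$, Lemmas 7 and 8 prove statement 2 of Theorem 5. For statement 3, Lemma 1 and statement 1 give the upper bound. The networks of Lemma 8 with $\lfloor\log h\rfloor$ core paths give the lower bound $h^{\log h-O(1)}\log n$. This completes the proof of Theorem 5.

For every $k$, these examples can be drawn as simple paths in a graph. Join the links of each path by private Poisson edges, using equally many in both networks. This at most doubles the hop count and only adds independent noise, so the lower bound persists with $h/2$ in place of $h$.

## V. Inference with Dependent Links

Without independence, cumulants no longer add across links. We replace them by a tail exponent, in the spirit of the joint tail indices of extreme value theory [13]. For a nonempty path set $P$, define
$$V_P=\sum_{p\in P}V_p,\qquad a(P)=\sum_{\ell:\,r_\ell\cap P\ne\emptyset}\alpha_\ell .$$
The sum $V_P$ is small only when every link used by $P$ is fast. Each such link contributes its own exponent to the probability of this event, while dependence affects only a bounded factor.

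**Theorem 9 (Inference without Independence).** *Suppose that Assumption 2 holds.*

1. *For any routing, the law of $\mathbf V$ determines the topology. Neither $K$ nor the exponents need to be known.*
2. *Let $h\ge2$, $k\ge3$, and $0<\delta\le1/2$. If the tails are linear, the hop count is at most $h$, and the order is at most $k$, then*
$$N=\exp\big(O(k^2h^2\log(kK))\big)\log(n/\delta)$$
*samples suffice to recover $\mathbf R$ up to column order, including repeated columns, with probability $1-\delta$. The running time is polynomial in $n$ and $N$.*
3. *If $K\ge16e^6$, $h\ge8$, and $n\ge h^4$, then recovering every topology of hop count at most $h$ with probability at least $1/2$ requires*
$$N\ge\tfrac1{16}e^{h^2/3}\ln n,$$
*even for linear tails and consistent routing.*

### A. Counting Links

**Lemma 10 (Tail Exponents).** *Under Assumption 2,*
$$a(P)=\lim_{t\downarrow0}\frac{\ln\Pr(V_P\le t)}{\ln t}.$$
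*In the setting of Theorem 9(2), the stated number of samples determines all $a(P)$ with $|P|\le k$ exactly, with probability $1-\delta$.*

With weights $w_\ell=\alpha_\ell$, inclusion–exclusion gives
$$f(P)=\sum_{\emptyset\ne Q\subseteq P}(-1)^{|Q|+1}a(Q).$$
Möbius inversion now proves statement 1. For linear tails, $g(P)$ is the number of links with signature $P$. Theorem 2 with $\hat f=f$ therefore proves statement 2.

### B. Imitating a Shared Link

**Lemma 11 (Dependent Private Links).** *For $h\ge8$, there are two consistent networks with two paths and hop count at most $h$, one with a shared link and one without. Both satisfy Assumption 2 with linear tails and $K=16e^6$. Their path delay laws have affinity at least $1-e^{-h^2/3}$.*

The construction spreads the effect of the shared link over all the private links, so that each conditional law changes by only a bounded factor. Lemmas 7 and 11 prove statement 3.

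## VI. Conclusion

Under Assumption 1, the routing order $k$ determines the exponent of the hop count in the sample complexity, up to $O(\log k)$. Giving up all knowledge of routing raises the worst-case cost from polynomial to quasi-polynomial. Replacing independence by Assumption 2 preserves identifiability, and with linear tails it raises the cost to $\exp(h^{2+o(1)})$. In each case the number of paths enters only logarithmically.

We have not optimized the constant in Lemma 3 or determined whether the $O(\log k)$ term is necessary. The exact exponent for consistent routing, which lies between $3$ and $5$, also remains open. Our cumulant bounds do not cover links whose cumulants have mixed signs.

## Appendix A: Proofs from Section II

*Proof of Lemma 1.* Let $P$ be a shattered set of size $D\ge1$. Each of its paths has at least $2^{D-1}$ links, which proves statement 1. For the other statements, fix a link $e$ common to all of $P$.

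Suppose that the routing is consistent and $D=3$. For each pair of paths, choose a link used by that pair and not by the third path. Deleting $e$ splits each path into two halves, one at each endpoint of $e$. By consistency, each chosen link lies on the same side of $e$ in both of its paths. Two of the three chosen links lie on the same side, and they lie on a common path. By consistency, the one nearer to $e$ then belongs to all three paths, a contradiction.

For unique shortest paths in a directed graph, let $A(e')$ be the set of paths in $P$ that traverse $e'$ after $e$. If some path traverses $e,e',e''$ in this order, uniqueness gives $A(e'')\subseteq A(e')$. These sets are therefore pairwise nested or disjoint, so there are at most $2D$ of them, counting the empty set. The same holds for traversal before $e$. For $e'\ne e$, the set $r_{e'}\cap P$ is a union of one set of each kind. Hence $2^D\le4D^2+1$, and $D\le8$. ∎

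## Appendix B: Proofs from Section III

*Proof of Lemma 3(1).* Put $\lambda=2k+1$ and $Z_J=\prod_{i\in J}(1-z_i)$. Let $\Phi(M,\nu)$ be the least number with the following property. Whenever $|J|\le\nu$ and $\mathcal B$ is a family of at most $M$ subsets of $J$ that shatters no $k$-set, $Z_J$ agrees on $\mathcal B$ with a polynomial $q$ satisfying $\|q\|_\lambda\le\Phi(M,\nu)$.

It suffices to prove
$$\Phi(M,M)\le M^{90\log(2k)}.\tag{2}$$
To see this, complement coordinates so that the chosen member of $\mathcal A$ becomes $\emptyset$. This preserves shattered sets. Choose $J$, with $|J|<M$, meeting every other member. Then $Z_J$ is the required indicator, and (2) applies to the traces of $\mathcal A$ on $J$. Since $\|1-z_i\|_{2k}=\lambda$, undoing the complementation gives the claimed norm.

*Step 1: A bound for few coordinates.* We claim that, for integer $\nu$,
$$\Phi(M,\nu)\le\big(1+(\lambda+1)\nu\big)^{\lfloor\log M\rfloor}.\tag{3}$$
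If $M=1$ or $J=\emptyset$, a constant $0$ or $1$ suffices. Otherwise pick $i\in J$.

If at most half the members contain $i$, write $Z_J=Z_{J\setminus i}-z_iZ_{J\setminus i}$. The second copy of $Z_{J\setminus i}$ needs to be represented only on those members. If more than half contain $i$, write $Z_J=(1-z_i)Z_{J\setminus i}$, and represent the last factor only on the members that omit $i$. In both cases,
$$\Phi(M,\nu)\le\Phi(M,\nu-1)+(\lambda+1)\Phi(\lfloor M/2\rfloor,\nu-1).$$
Induction gives (3).

*Step 2: Reducing the number of coordinates.* We claim that, for $\nu\ge\nu_*:=(2k)^{40}$,
$$\Phi(M,\nu)\le\min(M,\nu^k)^8\,\Phi(M,\nu^{4/5}).\tag{4}$$
Fix $J$ and a nonempty family $\mathcal B$. The Sauer–Shelah lemma (see [8]) bounds $|\mathcal B|$ by $\sum_{i<k}\binom{|J|}i$. Hence $|\mathcal B|\le\min(M,\nu^k)$.

Call a member *large* if it has more than $\sqrt\nu$ elements, and *small* otherwise. In any nonempty family of large members, some element belongs to at least a $\nu^{-1/2}$ fraction of them. Greedy selection thus gives a set $H\subseteq J$ that meets every large member, with
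$$|H|\le k\sqrt\nu\ln\nu+1.$$

Next, expand $Z_J$ on the small members. Start from the single term $Z_J$. For a current term $\pm z^TZ_I$, let $\mathcal B_T$ be the family of small members containing $T$. If $\mathcal B_T$ is empty, discard the term. Otherwise, if $|I|>\nu^{3/4}$, averaging gives an $i\in I$ that belongs to at most a $\nu^{-1/4}$ fraction of $\mathcal B_T$. Split the term using
$$z^TZ_I=z^TZ_{I\setminus i}-z^{T\cup i}Z_{I\setminus i}.$$

The process ends with terms $\pm z^TZ_{I_T}$ that have $|I_T|\le\nu^{3/4}$. Their sets $T$ are distinct, since the two branches of a split permanently disagree on $i$. Moreover,
$$1\le|\mathcal B_T|\le|\mathcal B|\,\nu^{-|T|/4},$$
so $|T|\le t:=4\log|\mathcal B|/\log\nu$. Consequently,
$$\sum_T\lambda^{|T|}\le(1+\lambda\nu)^{\lfloor t\rfloor}\le\nu^{2t}=|\mathcal B|^8.$$

Multiplying the expansion by $Z_H$ gives
$$Z_J=\sum_T\pm z^TZ_{I_T\cup H}\qquad\text{on all of }\mathcal B.$$
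On small members this holds because $Z_HZ_J=Z_J$. On large members both sides vanish. Finally, $\ln\nu\le4\nu^{1/4}$ gives
$$|I_T\cup H|\le(4k+2)\nu^{3/4}\le(2k)^2\nu^{3/4}\le\nu^{4/5}.$$
Representing each $Z_{I_T\cup H}$ on the traces of $\mathcal B$ proves (4).

*Step 3: Iteration.* Apply (4) with $\nu=M^{(4/5)^i}$ for $i=0,1,\dots$, until $\nu<\nu_*$. Then apply (3) at $\nu_*$. This gives
$$\frac{\log\Phi(M,M)}{\log M}\le8\sum_{i\ge0}\min\{1,k(4/5)^i\}+\log\big(1+(2k+2)\nu_*\big).$$
The sum is at most $3.2\log k+6\le6\log(2k)$. The last term is at most $42\log(2k)$. This proves (2). ∎

*Proof of Lemma 3(2).* We track coefficients in the standard reduction [8]. We show, by induction on $|T|$, that $z^T$ has a representative of degree less than $k$ with $\|\cdot\|_1\le(2k)^{|T|}$. This is immediate if $|T|<k$.

Otherwise choose a $k$-set $T_0\subseteq T$ and a subset $A\subseteq T_0$ that is not a trace of $\mathcal A$ on $T_0$. Then $z^AZ_{T_0\setminus A}=0$ on $\mathcal A$. Expanding expresses $z^{T_0}$ as a signed sum of distinct monomials on proper subsets of $T_0$. Multiply by $z^{T\setminus T_0}$ and apply the inductive hypothesis. The resulting norm is at most
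$$\sum_{i=1}^k\binom ki(2k)^{|T|-i}\le(e^{1/2}-1)(2k)^{|T|}\le(2k)^{|T|}.\qquad∎$$

*Proof of Lemma 4.* Choose $p\in x$. At most $h$ members of $\mathcal S$ contain $p$. Let $q$ be the indicator of $x$ on these members given by Lemma 3(1). Then $z_pq$ is its indicator on all of $\mathcal S$, and
$$\|z_pq\|_{2k}\le2k\,h^{90\log(2k)}\le h^{91\log(2k)}.$$
Apply Lemma 3(2) to $\mathcal S$.

Now suppose that the routing is consistent. Every path meets $p$ in an interval of links. The intersection of the intervals of the paths in $x$ equals the intersection of two of them, say those of $a$ and $b$.

Among the intervals of the paths outside $x$, choose a minimal subfamily with the same union. List its paths as $c_1,\dots,c_t$ by left endpoint. Minimality gives $t<h$. It also implies that a covered link lies in one of these intervals or in two consecutive ones. The indicator of $x$ is therefore
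$$z_pz_az_b\Big(1-\sum_{i\le t}z_{c_i}+\sum_{i<t}z_{c_i}z_{c_{i+1}}\Big).$$
It has at most $2h$ terms, each of degree at most $5$. Lemma 3(2) with $k=3$ gives norm at most $2\cdot6^5h$. ∎

## Appendix C: Proofs from Section IV

*Proof of Lemma 6.* List $P$ as $p_1,\dots,p_k$, with repetitions if necessary. By independence and multilinearity, the joint cumulant $\kappa(V_{p_1},\dots,V_{p_k})$ equals $f(P)$, as in [1].

We use Good's formula [14]. Take $k$ independent samples, put $\omega=e^{2\pi\mathrm i/k}$, and set
$$Y_j=\sum_{s=1}^k\omega^sV_{p_j}^{(s)},\qquad\xi=\frac1k\operatorname{Re}\prod_{j=1}^kY_j.$$
A joint cumulant of $t$ of the $Y_j$ carries the factor $\sum_s\omega^{st}$. This factor is $0$ for $1\le t<k$ and $k$ for $t=k$. The moment–cumulant formula therefore gives $\mathrm E\xi=f(P)$.

For independent centered variables, symmetrization and Khintchine's inequality give
$$\Big\|\sum_iX_i\Big\|_{L^{2k}}\le2\sqrt{2k}\Big(\sum_i\|X_i\|_{L^{2k}}^2\Big)^{1/2}.$$
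Centering the samples does not change $Y_j$. Hence $\|Y_j\|_{L^{2k}}\le3\theta k^{5/2}\sqrt h$, and Hölder's inequality gives
$$\mathrm E\xi^2\le v:=(9\theta^2k^5h)^k.$$

By Chebyshev's inequality, the mean of $\lceil4v/\eta^2\rceil$ independent copies of $\xi$ is within $\eta$ of $f(P)$ with probability at least $3/4$. The median of $O(k\log(n/\delta))$ such means fails with probability at most $\delta/n^k$. A union bound over $P$ finishes the proof. ∎

*Proof of Lemma 7.* Take $B=\lfloor n/h^2\rfloor$ copies, and choose their types independently and uniformly. Affinity is multiplicative over independent samples. Le Cam's inequality states that two laws with affinity $\rho$ satisfy $\int\min(d\mathsf P,d\mathsf Q)\ge\rho^2/2$. The optimal test for one copy therefore errs with probability
$$\beta\ge\tfrac14(1-\varepsilon)^{2N}\ge\tfrac14e^{-4\varepsilon N}.$$

The types remain independent given the data, so the best probability of finding all of them is $(1-\beta)^B$. If this is at least $1/2$, then $B\beta\le\ln2$, and so $4\varepsilon N\ge\ln(B/3)$. Finally, $B/3\ge\sqrt n/6\ge n^{1/4}$. ∎

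*Proof of Lemma 8.* A helper path has two links. A core path has at most $d+1+2^{k-2}\le h$ links.

A shattered $k$-set lies inside a signature, so it can only be the core. At $s=0$, no trace on the core has size $2$. At $s=1$, none has size $3$. Both orders are therefore at most $k$. The signature $\{p_1,p_2\}$ occurs only at $s=1$, so the topologies differ.

For $k=3$, draw the core as a star or a triangle, and extend each core path by a chain of its base links. Each helper path uses one edge of a chain and one pendant edge. Any two paths share at most one link, so the routing is consistent.

A Poisson variable $X$ of mean $1$ or $2$ has all cumulants at least $1$, and $\mathrm Ee^{|X-\mathrm EX|}<7$. Thus $\mathrm E|X-\mathrm EX|^{2r}\le7(2r)!\le(2r)^{2r}$ for $r\ge3$. This verifies Assumption 1.

It remains to bound the affinity. For a bounded function $F$ of the path delays, let $(\sigma_TF)(v)=F(v+\mathbf 1_T)$, and abbreviate $\sigma_i=\sigma_{\{p_i\}}$. The derivative of $\mathrm EF(\mathbf V)$ in the mean of a Poisson delay with signature $T$ is $\mathrm E[(\sigma_T-1)F]$. If that delay $X$ has mean $1$, this also equals $\mathrm E[(X-1)F]$. In particular,
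$$\frac d{ds}\mathrm E_sF=\sum_T(-1)^{|T|}\mathrm E_s[(\sigma_T-1)F]=\mathrm E_s\Big[\prod_{i=1}^k(1-\sigma_i)F\Big].\tag{5}$$

Let $A_i$, $B_{ij}$, and $C_{ij}$ be the centered base delays with signatures $\{p_i\}$, $\{p_{ij}\}$, and $\{p_i,p_{ij}\}$, before any merging. With $\sigma'=\sigma_{\{p_{ij}\}}$,
$$(\sigma_i\sigma'-1)-(\sigma'-1)-(\sigma_i-1)(\sigma'-1)=\sigma_i-1.$$
Therefore the variable
$$\Psi_i=\frac1d\sum_{j=1}^d(C_{ij}-B_{ij}-A_iB_{ij})$$
satisfies $\mathrm E_s[\Psi_iF]=\mathrm E_s[(\sigma_i-1)F]$. This remains true conditionally on all delays that do not appear in $\Psi_i$. The $3d$ terms of the sum are orthonormal, so $\mathrm E\Psi_i^2=3/d$.

The $\Psi_i$ use disjoint sets of variables. Hence $\Psi=\prod_i\Psi_i$ has $\mathrm E\Psi^2=(3/d)^k$, and (5) equals $(-1)^k\mathrm E_s[\Psi F]$.

Every path has a private link, so $\mathsf P_s(v)>0$ for every nonnegative integer vector $v$. Taking $F$ to be the indicator of $v$ gives
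$$\Big|\frac d{ds}\sqrt{\mathsf P_s(v)}\Big|=\tfrac12\sqrt{\mathsf P_s(v)}\,\big|\mathrm E_s[\Psi\mid\mathbf V=v]\big|.$$
By Jensen's inequality, the $\ell^2$ norm of this derivative is at most $\frac12(3/d)^{k/2}$. Integrating over $s$ shows that the affinity is
$$1-\tfrac12\big\|\sqrt{\mathsf P_1}-\sqrt{\mathsf P_0}\big\|_{\ell^2}^2\ge1-\tfrac18(3/d)^k\ge1-\tfrac18(6/h)^k.\qquad∎$$

## Appendix D: Proofs from Section V

*Proof of Lemma 10.* Let $L_P$ be the set of links used by some path in $P$. Applying Assumption 2 to one link at a time gives, for $u\le1$,
$$K^{-|L_P|}u^{a(P)}\le\Pr(U_\ell\le u\text{ for all }\ell\in L_P)\le K^{|L_P|}u^{a(P)}.$$
The event $V_P\le t$ lies between these events for $u=t/(nm)$ and $u=t$. This proves the limit.

Now suppose that the tails are linear, so that $a=a(P)=|L_P|\le kh$. If $\Sigma$ is a sum of link delays not involving $\ell$, then for $t\le1$, the probability $\Pr(\Sigma+U_\ell\le t)$ is within a factor $K$ of
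$$\mathrm E(t-\Sigma)_+=\int_0^t\Pr(\Sigma\le u)\,du.$$
By induction, a sum of $a$ distinct link delays is at most $t$ with probability within a factor $K^a$ of $t^a/a!$. Each link of $L_P$ occurs between $1$ and $k$ times in $V_P$. Hence
$$\pi_a^-:=\frac{(t/(kK))^a}{a!}\le\Pr(V_P\le t)\le\frac{(Kt)^a}{a!}=:\pi_a^+.$$

Choose $t=\frac18(kK^2)^{-kh-1}$. Then $\pi_{a+1}^+\le\pi_a^-/8$ for $a\le kh$, so the intervals $[\pi_a^-/2,\,2\pi_a^+]$ are disjoint. An estimate of $\Pr(V_P\le t)$ within a factor $2$ therefore determines $a$.

By the Chernoff bound, the empirical frequency fails to be such an estimate with probability at most $2\exp(-N\pi_{kh}^-/8)$. Since $1/\pi_{kh}^-=\exp(O(k^2h^2\log(kK)))$, a union bound over at most $n^k$ sets finishes the proof. ∎

*Proof of Lemma 11.* Put $b=h-1$ and $\tau=e^{-b}$. Under a reference law $\mathsf Q$, let $U_{ij}$, for $i\in\{1,2\}$ and $j\le b$, be independent exponentials of mean $1$. Set $V_i=\sum_jU_{ij}$ and
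$$\mu(v)=\min\{1,v_1/b,v_2/b\}.$$

*The network with a shared link.* Add to both paths one independent delay that is uniform on $[0,1]$. This network satisfies Assumption 2 with linear tails. Relative to the law of $\mathbf V$ under $\mathsf Q$, its path delays have density
$$\rho(v)=\int_0^1e^{2z}\prod_{i=1}^2(1-z/v_i)_+^{b-1}\,dz.$$
We have
$$\mu/8\le\rho\le e^2\mu.\tag{6}$$
The upper bound uses $\int_0^{v_i}(1-z/v_i)^{b-1}dz=v_i/b$. For the lower bound, restrict to $z\le\mu/2$, where each factor of the product is at least $1/2$.

*The network without a shared link.* Write $\langle u\rangle=\min\{1,\max\{u,\tau\}\}$, and define
$$G=\min_{i=1,2}\prod_{j=1}^b\langle U_{ij}\rangle^{1/b},\qquad\bar G(v)=\mathrm E_{\mathsf Q}[G\mid\mathbf V=v].$$
Changing one link delay changes $G$ by a factor of at most $\tau^{-1/b}=e$. We claim that
$$e^{-2}\max\{\mu,\tau\}\le\bar G\le2\max\{\mu,\tau\}.\tag{7}$$

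The arithmetic–geometric mean inequality gives $G\le\mu+\tau$, and clearly $G\ge\tau$. For the remaining bound, write $U_{ij}=V_iX_{ij}$. Each vector $(X_{ij})_j$ is uniform on the simplex, and these vectors are independent of $\mathbf V$. Moreover,
$$G\ge\mu(\mathbf V)\prod_{i,j}\min\{1,bX_{ij}\}^{1/b}.$$
Since $\mathsf Q(bX_{ij}\le u)\le u$, we have $\mathrm E\ln\min\{1,bX_{ij}\}\ge-1$. Jensen's inequality gives $\bar G\ge e^{-2}\mu$, which proves (7).

Put $\tilde\rho=\max\{\rho,\tau\}$ and $Z=\mathrm E_{\mathsf Q}\tilde\rho(\mathbf V)$. The second network has only the $2b$ private links, with joint density
$$\psi=\frac{G\,\tilde\rho(\mathbf V)}{Z\,\bar G(\mathbf V)}$$
relative to $\mathsf Q$. Its path delays have relative density $\tilde\rho/Z$.

By (6) and (7), the ratio $\tilde\rho/\bar G$ lies in $[1/16,e^4]$. Changing one link delay therefore changes $\psi$ by a factor of at most $16e^5$. The conditional density of each delay, given all the others, is thus within this factor of $e^{-u}$. Assumption 2 follows, with linear tails and $K=16e^6$. Both networks are consistent, since their two paths share at most one link.

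*The affinity.* Since $\tilde\rho\ge\rho$, the affinity is at least $Z^{-1/2}\ge1-(Z-1)$. By (6), the inequality $\rho<\tau$ forces $\min_iV_i<8b\tau$. Hence
$$Z-1=\mathrm E_{\mathsf Q}(\tau-\rho)_+\le\frac{2(8b\tau)^b}{b!}\le2(8e)^be^{-b^2}\le e^{-b^2/2}\le e^{-h^2/3},$$
where the last two inequalities use $b\ge7$. ∎
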